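# Worst-Case Cost of Chebyshev and Compounded Polynomial Filters for Rightmost Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare polynomial filters for the rightmost eigenvalue of a real matrix, measuring each filter by its maximum modulus on the convex hull of the unwanted eigenvalues. Suppose that optimal polynomials of unrestricted degree need k matrix-vector products per unit of logarithmic gain. If the wanted eigenvalue belongs to a complex conjugate pair, then Chebyshev iteration with the best real parameters needs on the order of k⁴/log³k products in the worst case. Repeating the best real polynomial of degree at most d, where 2 ≤ d ≤ k, needs on the order of k⁴/d³. For a real eigenvalue the orders are k²/log k and k²/d. Repeating a complex polynomial, and separating real and imaginary parts only at the end, gives k²/d for pairs as well. The upper bounds hold for every hull with absolute constants, and one family of triangles attains all of them. These results concern the filters, not the restarted Arnoldi methods in which they are used.

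## 1. Introduction

### 1.1. Previous work on polynomial acceleration

To compute the rightmost eigenvalue λ of a large real matrix A, one may enclose the unwanted eigenvalues in a convex set H and apply to a vector a polynomial in A that is small on H and large at λ. Saad [11] considers two ways of producing this polynomial.

The first is Chebyshev iteration on an ellipse that contains H and is symmetric about the real axis. It was developed for linear systems by Manteuffel [8] and for eigenvalues by Saad [10]. Ho [6] studied the choice of the ellipse for complex λ.

The second is a least squares polynomial on H itself [12], intended for hulls that an ellipse fits poorly. Cost, storage and conditioning limit its degree. The remedy in [11] is to *compound* it, that is, to apply it several times.

Both can be compared with the best polynomials of unrestricted degree. Their rate is given by the Green function of H, whose behavior near corners is classical [3, 4]. Faber polynomials attain this rate on convex sets [7], and they have been used for eigenvalues [5] and for GMRES bounds [1]. Chen, Epperly, Mahoney, Meyer and Urschel [2] have recently proved lower bounds on filter degrees for polar rectangles, and converted such bounds into lower bounds for transpose-free linear solvers. When H is an interval and λ is real, the loss caused by a fixed degree goes back to the analysis of cyclic Richardson iteration [14]. We know of no earlier sharp bounds, uniform over all hulls, for the loss caused by the ellipse or by compounding.

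### 1.2. Motivation

Two questions are left by [11]. How much can be gained by replacing the ellipse with the hull? How much of that gain survives compounding? The application in [11] is a Hopf bifurcation, where λ belongs to a conjugate pair and the arithmetic is real. We will see that this case behaves differently from that of a real eigenvalue.

We call (H, λ) *admissible* if H is compact, convex, symmetric about the real axis and not a point, and if

$$\lambda\notin H,\qquad \operatorname{Re}\lambda\ge\max_{z\in H}\operatorname{Re}z .$$

The *gain* of a polynomial p is

$$\gamma(p)=\log\frac{|p(\lambda)|}{\|p\|_H},\qquad \|p\|_H=\max_{z\in H}|p(z)|.$$

For a normal matrix with unwanted eigenvalues in H, the factor $e^{\gamma(p)}$ is the guaranteed amplification of the component belonging to λ relative to the unwanted ones.

Let $G=G_H$ be the Green function of the complement of H with pole at infinity, extended by zero on H. Put

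$$k=1/G(\lambda).$$

The Bernstein–Walsh inequality gives γ(p) ≤ (deg p)/k, and this is asymptotically attained. Thus k is the optimal number of products per unit of gain. We compare it with three costs, each of which is at least k.

- $K_{\rm Ch}$ is the reciprocal of $\sup G_E(\lambda)$, taken over the filled ellipses E ⊃ H that are symmetric about the real axis. It is the asymptotic cost of the best real Chebyshev iteration.
- $K_d$ is the reciprocal of sup γ(p)/deg p, taken over real polynomials with 1 ≤ deg p ≤ d. Since $\gamma(p^j)=j\gamma(p)$, it is the cost of the best compounded real filter.
- $K_d^{\mathbb C}$ is defined in the same way with complex coefficients.

### 1.3. Overview of results

**Theorem 1.1.** *Let k ≥ 2, and let d be an integer with 2 ≤ d ≤ k. Over all admissible (H, λ) with G(λ) = 1/k, the suprema of the three costs are as follows, up to absolute constant factors.*

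| | λ real | λ not real |
|---|---|---|
| $K_{\rm Ch}$ | $k^2/\log k$ | $k^4/\log^3k$ |
| $K_d$ | $k^2/d$ | $k^4/d^3$ |
| $K_d^{\mathbb C}$ | $k^2/d$ | $k^2/d$ |

*All six lower bounds are attained by one triangle H, which depends only on k.*

The first row gives the largest possible advantage of the hull over the ellipse. The second row shows that compounding at a fixed degree can forfeit all of this advantage, whichever real polynomial is chosen. In the worst case, Chebyshev iteration is worth as much as compounding at degree log k.

Section 2 collects estimates for G. Section 3 proves the lower bounds, and Sections 4 and 5 prove the upper bounds. We write a ≲ b if a ≤ Cb with an absolute constant C, and "large" means larger than an absolute constant. The constants have not been optimized.

## 2. The Green function of a convex hull

We use standard potential theory [9] and the following result of Kövari and Pommerenke [7]. Let Φ be the exterior conformal map of a compact convex set H, with Φ′(∞) > 0, so that G = log|Φ|. Then the Faber polynomial $F_n$, of degree n ≥ 1, satisfies

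$$|F_n-\Phi^n|\le1\ \text{ outside }H,\qquad \|F_n\|_H\le2. \tag{2.1}$$

It has real coefficients when H is symmetric about the real axis. We also use repeatedly the inequality

$$\log|1+w|\le\operatorname{Re}w+\tfrac12|w|^2. \tag{2.2}$$

The Green function of [−t, 0] equals a on the curve $z=t\sinh^2((a+i\vartheta)/2)$, where $|z|\ge ta^2/4$. Hence

$$G_{[-t,0]}(z)\le2\sqrt{|z|/t}. \tag{2.3}$$

**Proposition 2.1.** *Let H be a compact convex set of diameter 1.*

*(a) For all ζ, we have $G(\zeta)^2\le8\operatorname{dist}(\zeta,H)$.*

*(b) Consider a closed sector with vertex z₁, radius ℓ and opening π/ν, where 1/2 ≤ ν ≤ 1, whose two straight sides lie in H. If G ≤ B on the sector, then $G(\zeta)\le2B(|\zeta-z_1|/\ell)^\nu$ there.*

*(c) For ζ ∉ H and all z,*

$$G(z)\le G(\zeta)\Big(1+\frac{|z-\zeta|}{\operatorname{dist}(\zeta,H)}\Big)^2.$$

*(d) If H lies in the closed left half plane, Re ζ ≥ 0 and 0 < ℓ ≤ 1/2, then*

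$$G(\zeta)\le32\,G(\zeta+\ell)\sqrt{\operatorname{dist}(\zeta,H)/\ell}.$$

*Proof.* Every point of H is an endpoint of a segment of length 1/2 in H. So (a) follows from (2.3) and monotonicity in the set.

For (b), map the sector onto a half disk by the power ν. The harmonic measure of the semicircle at w is at most (4/π) arctan|w| ≤ 2|w|. The claim follows because G is subharmonic and vanishes on the straight sides.

For (c), let ω be the equilibrium measure of H and let ρ = dist(ζ, H). Harnack's inequality gives

$$\Big|\int\frac{d\omega(t)}{\zeta-t}\Big|=|\nabla G(\zeta)|\le\frac{2G(\zeta)}{\rho}.$$

By convexity there is an angle ϑ with $\operatorname{Re}(e^{-i\vartheta}(\zeta-t))\ge\rho$ for all t ∈ H. Therefore $\operatorname{Re}(e^{i\vartheta}/(\zeta-t))\ge\rho/|\zeta-t|^2$, and so $\int|\zeta-t|^{-2}d\omega\le2G(\zeta)/\rho^2$. Now apply (2.2) to

$$G(z)-G(\zeta)=\int\log\Big|1+\frac{z-\zeta}{\zeta-t}\Big|\,d\omega(t).$$

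For (d), note that dist(ζ+ℓ, H) ≥ ℓ. If dist(ζ, H) ≥ ℓ, then (c) gives G(ζ) ≤ 4G(ζ+ℓ), which suffices. Otherwise let z₁ be the point of H nearest to ζ. By (c), G ≤ 16G(ζ+ℓ) on the disk |z−z₁| ≤ ℓ. Some radius of this disk lies in H, so (b) applies with ν = 1/2. ∎

## 3. Lower bounds

### 3.1. The test example

Let H be the triangle with vertices

$$0,\quad -1+i\alpha,\quad -1-i\alpha,\qquad\text{where }\alpha=\min\{1/2,\ 1/\log k\}.$$

We take λ = η in the real case and λ = η² + iη in the non-real case. In both cases η is the smallest positive number for which G(λ) = 1/k. Thus λ lies strictly to the right of H. Write λ = x + iy and r = |λ|.

When k is bounded, the lower bounds of Theorem 1.1 hold because every cost is at least k. For the rest of this section k is large.

**Proposition 3.1.** *In both cases $k^{-2}\lesssim r\lesssim k^{-2}$.*

*Proof.* The lower bound follows from (2.3), since H ⊃ [−1, 0].

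Let β = arctan α < π/6. The points from which [−2, 0] subtends an angle of at least π − 2β form a convex lens containing H. The function

$$w=\Big(\frac z{z+2}\Big)^\nu,\qquad \nu=\frac{\pi}{2\pi-4\beta}\le\frac{1+\alpha}2\le\frac34,$$

maps the exterior of the lens onto the right half plane, with w(∞) = 1. If Re z ≥ 0 and |z| ≤ 1, then |w| ≤ 1 and |arg w| ≤ 3π/8. Hence

$$G(z)\ge\log\Big|\frac{1+w}{1-w}\Big|\ge\frac{2\operatorname{Re}w}{|1+w|^2}\gtrsim|z|^{(1+\alpha)/2}.$$

For large k this implies r < 1, and then $r\lesssim k^{-2/(1+\alpha)}\le k^{-2+2\alpha}=e^2k^{-2}$. ∎

In particular we may assume r ≤ α²/100. The triangle is thin enough that k has the same order as for a segment. We show next that it is wide enough to keep the foci of every usable ellipse away from its apex.

### 3.2. Chebyshev iteration

The Chebyshev polynomial of degree n for an ellipse with foci c ± φ has the zeros c + φ cos((2j−1)π/2n), j = 1, …, n. We call P a *Chebyshev product* if it is a product of such polynomials, each belonging to a symmetric ellipse that contains H and excludes λ. The ellipse may change from one factor to the next.

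**Proposition 3.2.** *The zeros $z_j$ of a Chebyshev product P of degree n satisfy*

$$|z_j|\ge\alpha^2/8,\qquad\sum_j|z_j|^{-1}\le6n/\alpha. \tag{3.1}$$

*Consequently*

$$\gamma(P)\le\log\Big|\frac{P(\lambda)}{P(0)}\Big|\le n\Big(\frac{6x}{\alpha}+\frac{24r^2}{\alpha^3}\Big). \tag{3.2}$$

*Proof.* It suffices to prove (3.1) for one factor. Let its ellipse have horizontal semi-axis a ≥ 1/2, vertical semi-axis b, and right vertex ε ≥ 0. It consists of the points X + iY with

$$Y^2\le(b/a)^2(\varepsilon-X)(2a-\varepsilon+X).$$

Since it contains −1 + iα and excludes λ,

$$\alpha^2\le(b/a)^2(1+\varepsilon)(2a-\varepsilon-1),\qquad y^2>(b/a)^2(\varepsilon-x)(2a-\varepsilon+x).$$

If ε > x, division gives (ε − x)/(1 + ε) < y²/α² ≤ r/100. Thus in every case ε ≤ 2r ≤ α²/50. The first inequality now gives b²/a ≥ α²/3. The center is −c, where c = a − ε ≥ 1/4.

If b ≥ a, all zeros have real part −c, and (3.1) follows.

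If b < a, let φ = (a² − b²)^{1/2}. The zeros are real, and their distance from the origin is at least

$$c-\varphi\ge\frac{b^2}{2a}-\varepsilon\ge\frac{\alpha^2}8 .$$

With cosh t = c/φ we obtain

$$\sum_j|z_j|^{-1}=\frac{P'(0)}{P(0)}=\frac{n\tanh nt}{\sqrt{c^2-\varphi^2}}\le\frac{\sqrt{32}\,n}{\alpha}.$$

This proves (3.1). Finally, apply (2.2) to each factor $1-\lambda/z_j$. The sum of the $1/z_j$ is real, so only x appears in the first order term. This gives (3.2). ∎

For the Chebyshev polynomials $P_n$ of a fixed ellipse E that excludes λ, the quantity $n^{-1}\log(|P_n(\lambda)|/\|P_n\|_E)$ tends to $G_E(\lambda)$. Hence

$$1/K_{\rm Ch}\le 6x/\alpha+24r^2/\alpha^3 .$$

In the real case x = r, and in the non-real case x ≤ r². Proposition 3.1 now gives the lower bounds in the first row of Theorem 1.1.

Since (3.2) uses only the value at 0, the fourth power already occurs for the real normal matrix of order five with eigenvalues λ, λ̄, 0 and −1 ± iα.

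### 3.3. Compounded polynomials

**Proposition 3.3.** *Let p have degree n ≤ k. Then γ(p) ≲ (n/k)². If p is real and λ = η² + iη, then γ(p) ≲ (n/k)⁴.*

*Proof.* Normalize so that $\|p\|_H=1$. Markov's inequality on [−1, 0] gives $|p^{(j)}(0)|\le(2n^2)^j$. Put t = 2n²r ≲ (n/k)² ≤ 1. Taylor's formula gives $|p(\lambda)|\le e^t$, which is the first claim.

If p is real, then $|p(0)+p'(0)\lambda|^2\le1+4n^2x+t^2$. The remaining Taylor terms contribute at most $e^t-1-t\lesssim t^2$. The second claim follows from x ≤ r². ∎

Dividing by n ≤ d gives the remaining lower bounds of Theorem 1.1.

### 3.4. The effect of one Arnoldi step

In the hybrid methods of [11], the filter is followed by a projection onto a Krylov subspace. This multiplies the filter by a polynomial q of low degree, which can help considerably.

For example, $(1+z/2)^n$ is a Chebyshev product. At a point of H with real part −u we have |1 + z/2|² ≤ 1 − u/2 and |z| ≤ (√5/2)u. Thus $z(1+z/2)^n$ has norm at most 2/n on H and modulus at least r at λ. It reaches unit gain with n ≲ k². For q of bounded degree, no Chebyshev product improves on this by more than a logarithm.

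**Proposition 3.4.** *Let P be a Chebyshev product of degree n. Let q have degree at most m, where m ≥ 1 and 256m²r ≤ α². If γ(qP) ≥ 1, then n ≳ k²/(m² log k).*

*Proof.* Put t = 16m²r ≤ α²/16. By (3.1), $\log|P(z)/P(0)|\ge-12nt/\alpha$ on [−t, 0], and $\log|P(\lambda)/P(0)|\le6nr/\alpha$. By (2.3) and the Bernstein–Walsh inequality, $|q(\lambda)|\le e^{1/2}\|q\|_{[-t,0]}$. Therefore γ(qP) ≤ 1/2 + 198nm²r/α. ∎

## 4. An ellipse for an arbitrary hull

### 4.1. Normalization

Let (H, λ) now be any admissible configuration with k ≥ 2. After a real translation and a scaling, H has diameter 1 and its largest real part is 0. Symmetry and convexity give 0 ∈ H. So H lies in the unit disk, and G(z) ≥ log|z|.

We may take λ = x + iy with x, y ≥ 0. Put r = |λ| and δ = dist(λ, H). Then

$$x\le\delta,\qquad \tfrac18k^{-2}\le\delta\le r<2. \tag{4.1}$$

If z₁ is the point of H nearest to λ, then $\lambda-z_1=\delta e^{i\theta}$ with 0 ≤ θ ≤ π/2. Indeed Re z₁ ≤ x, and if Im z₁ exceeded y then Re z₁ + iy would be a nearer point of H. Put σ = sin θ.

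We write points of H as z = −u + iv, and put ξ = x + u, so that x ≤ ξ ≤ 3. By symmetry it suffices to consider v ≥ 0. The supporting line at z₁ gives ξ cos θ + σ(y − v) ≥ δ, and hence

$$\xi+\sigma(y-v)\ge\delta. \tag{4.2}$$

Taking z = 0 gives x + σy ≥ δ. When λ is real, we have x = δ = r and σ = 0.

### 4.2. From a parabola to an ellipse

The quantity

$$M(R)=\min_{z\in H}\Big[\frac\xi2+\frac{y^2-v^2}{R}\Big]$$

measures the margin by which H lies inside a parabola through λ.

**Proposition 4.1.** *If R ≥ r and M = M(R) > 0, then $1/K_{\rm Ch}\ge M/(20\sqrt R)$.*

*Proof.* Put a² = 9 + 6y²/R ≤ 21, κ = (R/6)^{1/2} and ε = 3M/a² ≥ M/7. Since 0 ≤ ξ ≤ 3, every point of H satisfies

$$(3-\xi)^2+6v^2/R\le9-3\xi+6v^2/R\le a^2-6M\le a^2e^{-2\varepsilon}.$$

So H lies in the ellipse E with center x − 3 and semi-axes $ae^{-\varepsilon}$ and $\kappa ae^{-\varepsilon}$.

The level curve $G_E=t$ is obtained by multiplying these semi-axes by cosh t + κ sinh t and cosh t + κ⁻¹ sinh t respectively. The two factors are at most $e^{t^2/2+\kappa t}$ and $e^{t^2/2+t/\kappa}$.

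Let w₁ = 9/a² and w₂ = y²/(κa)². Then w₁ + w₂ = 1, and w₂ ≤ 4κ² because y ≤ R. The point λ is on or outside the level curve if

$$w_1e^{2\varepsilon-t^2-2\kappa t}+w_2e^{2\varepsilon-t^2-2t/\kappa}\ge1.$$

By convexity of the exponential, this holds when t²/2 + 5κt ≤ M/7. Taking z = 0 in the definition of M gives M ≤ 3R/2. It follows that $t=M/(20\sqrt R)$ satisfies the condition. ∎

**Proposition 4.2.** *We have $1/K_{\rm Ch}\gtrsim\delta^{3/2}r^{1/2}$, and $1/K_{\rm Ch}\gtrsim r^{3/2}$ if λ is real. Moreover, some real polynomial of degree one has gain ≳ δ².*

*Proof.* Take R = 12/(σ + x) ≥ 4.

If v ≥ y, then v² − y² ≤ min{1, 2(v − y)}, and (4.2) gives (σ + x)(v² − y²) ≤ 3ξ. The bracket defining M is then at least ξ/4 ≥ δ/4.

If v < y, the bracket is at least ξ/2 + σy(y − v)/12. By (4.2) this is at least max{x/2, yδ/12}.

Thus M ≳ x + yδ ≳ rδ. Since x ≥ δ/2 or σy ≥ δ/2, we also have M/R ≳ x² + σyδ ≳ δ². Proposition 4.1 gives the first claim. When λ is real, M ≳ r and R = 12/r, which gives the second.

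For the third, let p(z) = z − x + R. On H we have

$$|p(\lambda)|^2-|p(z)|^2=2R\xi-\xi^2+y^2-v^2\ge RM,$$

while |p(λ)|² ≤ 2R². Hence γ(p) ≥ M/(4R) ≳ δ². ∎

### 4.3. The logarithmic factors

Proposition 4.2 and (4.1) already give $K_{\rm Ch}\lesssim k^4$. The improvement rests on an alternative. Either a narrow parabola encloses H, or H contains a wedge that forces r to be larger than k⁻².

**Theorem 4.3.** *For every admissible configuration with k ≥ 2, we have $K_{\rm Ch}\lesssim k^4/\log^3k$. If λ is real, then $K_{\rm Ch}\lesssim k^2/\log k$.*

*Proof.* If k is bounded or $r\ge k^{-5/4}$, both claims follow from Proposition 4.2 and (4.1). So let k be large and $r<k^{-5/4}$. Put Λ = log k and

$$R_0=\max\Big\{\frac{v^2-y^2}{\xi}:z\in H,\ v\ge y\Big\},\qquad R=4\max\{R_0,\Lambda^{-2}\},$$

with R₀ = 0 if the set is empty. On this set ξ ≥ δ, by (4.2). Since k is large, R ≥ 2r.

For v ≥ y, the bracket defining M(R) is at least δ/4. For v < y it is at least ξ/2 + y(y − v)/R, which by (4.2) is at least max{x/2, δy/R}. Hence M(R) ≳ δr/R, and M(R) ≥ r/4 if λ is real. Proposition 4.1 gives

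$$\frac1{K_{\rm Ch}}\gtrsim\frac{r}{k^2R^{3/2}},\qquad\text{and}\qquad\frac1{K_{\rm Ch}}\gtrsim\frac r{R^{1/2}}\ \text{ if λ is real}. \tag{4.3}$$

If R₀ ≤ Λ⁻², the theorem follows from (4.1) and (4.3).

Otherwise R = 4R₀. Let z = −u + iv attain the maximum, and put ℓ = |z| ≤ 1. Since v² ≥ R₀δ, we have ℓ ≳ 1/(kΛ). For large k this implies ℓ > r and $32\ell k^2\ge k^{0.9}$.

Let β ∈ (0, π/2] be the angle between z and the negative real axis. The segments [0, z] and [0, z̄] lie in H. They bound a sector of opening 2π − 2β that contains λ. Parts (a) and (b) of Proposition 2.1 give $1/k\le\sqrt{32\ell}\,(r/\ell)^{\pi/(2\pi-2\beta)}$, that is,

$$r\ge\frac{(32\ell k^2)^{\beta/\pi}}{32k^2}\ge\frac{e^{\beta\Lambda/4}}{32k^2}. \tag{4.4}$$

Suppose first that β ≤ 5π/12. Then R₀ ≤ v²/u = ℓ sin²β/cos β ≤ 4β². Since $e^{\beta\Lambda/4}\gtrsim(\beta\Lambda)^j$ for j = 1 and j = 3, both claims follow from (4.3) and (4.4).

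Suppose finally that β > 5π/12. Then (4.4) gives

$$r\gtrsim k^{-2}(\ell k^2)^{5/12}\gtrsim k^{-5/3}.$$

By Proposition 4.2, $1/K_{\rm Ch}\gtrsim k^{-23/6}$, which implies the first claim. If λ is real, then R₀ ≤ ℓ²/r, and (4.3) gives

$$1/K_{\rm Ch}\gtrsim r^{3/2}/\ell\gtrsim k^{-7/4}\ell^{-3/8}\ge k^{-7/4}.$$

This implies the second claim. ∎

## 5. Filters of prescribed degree for an arbitrary hull

### 5.1. Real coefficients

We keep the notation of Section 4.1. When the degree is much smaller than k, the available gain is much smaller than one, so the constants in (2.1) cannot be ignored. We therefore start from a rational filter and cancel its poles with Faber polynomials. Approximating rational functions in this way is classical [13]. The additional requirement here is that the error must vanish to second order at λ and λ̄.

**Theorem 5.1.** *For every admissible configuration and 2 ≤ d ≤ k, we have $K_d\lesssim k^4/d^3$. If λ is real, then $K_d\lesssim k^2/d$.*

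*Proof.* **(1) Bounded degree.** For bounded d, the first claim follows from Proposition 4.2 and (4.1). For real λ, take p = 1 + w + w² with w = (z − λ)/12. On H we have w = −a + ib with a ≥ δ/12 and |w| ≤ 1/4. Therefore

$$|p|^2=1-2a+3a^2-b^2-2a|w|^2+|w|^4\le1-2a+4a^2\le1-a.$$

Hence γ(p) ≥ δ/24 ≳ k⁻².

It now suffices to do the following for every large integer n ≤ k. We construct a real polynomial of degree at most 20n whose gain is ≳ (n/k)⁴, and ≳ (n/k)² when λ is real.

**(2) The poles.** Choose s > 0 such that μ = λ + s satisfies G(μ) = 50/n. Since G(μ) ≥ 50G(λ), Proposition 2.1(c) gives s ≥ δ.

For n ≥ 50 we have |μ| ≤ e. Proposition 2.1(c), applied with ζ = μ and z = 3, then gives 1 ≤ (50/n)(1 + 6/s)². Put L = 2¹³. It follows that Ls ≤ 1/2 for large n.

Let μ′ = μ + Ls. We apply Proposition 2.1(d) at λ with ℓ = s, and at μ with ℓ = Ls. Since dist(μ, H) ≤ 2s, we obtain

$$(n/k)^2\lesssim h:=\delta/s\le1,\qquad G(\mu')\ge100/n. \tag{5.1}$$

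**(3) The rational filter.** Put Z = (z − x)/s = −X + iV and Y = y/s. On H we have X = ξ/s and V = v/s. Define

$$D=(Z-1)^2+Y^2,\qquad W=\frac{Z^2+Y^2}{D},\qquad U=\frac{\sqrt2\,Z+\sqrt{1+2Y^2}}{D}.$$

As a function of z, W has the zeros λ, λ̄ and the poles μ, μ̄. Expanding the squares gives

$$|D|^2\big(1-|W|^2-|U|^2\big)=4X^2+4X(1+|Z|^2+Y^2)+2X\sqrt{2+4Y^2}.$$

Thus |U| = 1 at z = λ, and

$$-\log|U|\ge\tfrac12|W|^2+2X/|D|^2\quad\text{on }H. \tag{5.2}$$

Also |W| ≤ 1 for Re Z ≤ 1/2. By Cauchy's estimate, |dW/dZ| ≤ 2 for Re Z ≤ 0.

**(4) Cancelling the poles.** The function

$$Q(z)=\frac{(z-\lambda)(z-\bar\lambda)}{(z-\mu')(z-\bar\mu')}\Big(1-\frac{F_n(z)}{F_n(\mu')}\Big)\Big(1-\frac{F_n(z)}{F_n(\bar\mu')}\Big)$$

is a polynomial of degree 2n. By (2.1) and (5.1), each of its last two factors has modulus between 1/2 and 3/2 on H ∪ {μ}. Hence |Q| ≤ (9/4)|W| on H, and |Q(μ)| ≥ 1/(4L²).

The polynomial

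$$f(z)=\frac{Q(z)^2F_n(z)}{Q(\mu)^2F_n(\mu)}$$

has degree 5n, equals 1 at μ, and vanishes at λ and λ̄. On H it satisfies

$$|f|\le\frac{162L^4}{e^{50}-1}|W|^2\le\frac1{32}|W|^2 .$$

By symmetry, $f^*(z)=\overline{f(\bar z)}$ obeys the same bound. So $S=(1-f)(1-f^*)$ is a real polynomial, divisible by D, with S(λ) = 1.

Let τ = 0 if Y ≥ 1 and τ = 1/400 if Y < 1. Then

$$p=U\,(1-\tau\sigma W)\,S^2$$

is a real polynomial of degree at most 20n, with |p(λ)| = 1. By (2.2) and (5.2), on H,

$$-\log|p|\ \ge\ J:=\tfrac14|W|^2+\frac{2X}{|D|^2}+\tau\sigma\operatorname{Re}W. \tag{5.3}$$

**(5) The gain.** We bound J from below for V ≥ 0. Inequality (4.2) becomes X + σ(Y − V) ≥ h. We also have |Z − iY| ≥ h and

$$|W|\ge\frac{|Z-iY|}{1+|Z-iY|}\cdot\frac{|Z+iY|}{1+|Z+iY|}.$$

There are four cases. In the last two, |D| ≤ 10.

- *Y ≥ 1.* Here |W| ≥ h/4, so J ≥ h²/64.
- *Y < 1 and |Z| ≥ 2.* Here |W| ≥ 1/4, so J ≥ |W|(|W|/4 − τ) ≥ 1/128.
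- *Y < 1, |Z| < 2 and V ≥ Y.* Here |W| ≤ 2(X + V − Y) and σ(V − Y) ≤ X − h. Thus σ|W| ≤ 4X, and J ≥ X/50 − 4τX = X/100 ≥ h/100.
- *Y < 1, |Z| < 2 and V < Y.* At the point iV of the Z-plane, the real part of W is

$$\frac{(Y^2-V^2)(1+Y^2-V^2)}{(1+Y^2-V^2)^2+4V^2}\ge\frac{Y(Y-V)}8 .$$

  Moving from iV to Z changes W by at most 2X. Therefore

$$J\ge\frac X{100}+\frac{\sigma Y(Y-V)}{3200}\ge\max\Big\{\frac{x}{100s},\ \frac{Yh}{3200}\Big\}\gtrsim h^2,$$

  where the last step uses x/s + Y ≥ h.

Thus γ(p) ≳ h². If λ is real, only the second and third cases occur, and γ(p) ≳ h. The theorem follows from (5.1). ∎

### 5.2. Complex coefficients

**Proposition 5.2.** *For every admissible configuration and 2 ≤ d ≤ k, we have $K_d^{\mathbb C}\lesssim k^2/d$.*

*Proof.* Apply a complex affine map so that H has diameter 1, its point nearest to λ is 0, and λ = δ > 0. Then H lies in the closed left half plane, though it need not be symmetric.

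Repeat the proof of Theorem 5.1 for real λ, with σ = Y = 0 and S = (1 − f)². With this change, steps (1) to (4) do not use symmetry. In (5.3) we have X ≥ h throughout H. So J ≥ 1/64 for |Z| ≥ 2, and J ≥ h/50 for |Z| < 2. Hence γ(p) ≳ h ≳ (n/k)². ∎

This completes the proof of Theorem 1.1.

Proposition 5.2 also yields real filters. Write $p^j=P_1+iP_2$, where P₁ and P₂ have real coefficients. Symmetry of H gives $\|P_1\|_H,\|P_2\|_H\le\|p^j\|_H$, so one of the two has gain at least jγ(p) − log 2. For a real vector b, the vectors P₁(A)b and P₂(A)b are the real and imaginary parts of $p(A)^jb$. Each product of A with a complex vector costs two real products. This factor of two reduces the worst case from k⁴/d³ to k²/d.

## 6. Summary and Conclusion

We have determined, up to absolute constants, how much Chebyshev filters and compounded filters can lose against optimal polynomials on a convex hull. For a real rightmost eigenvalue, an optimal cost k can become k²/log k for Chebyshev iteration and k²/d for compounding at degree d. For a conjugate pair and real coefficients it can become k⁴/log³k and k⁴/d³. No hull is worse.

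Compounding therefore does not remove the limitation on the degree. A cost of order k on every hull requires a degree of order k. The fourth power arises because the modulus of a real polynomial has no first order variation perpendicular to the real axis, away from its zeros. It is avoided by compounding a complex polynomial and returning to real vectors at the end.

The lower bounds for compounding apply in particular to the least squares polynomials of [11, 12]. The upper bounds concern the best polynomial of the given degree. For the hybrid methods we have proved only the one-cycle estimates of Section 3.4, and the worst case of the full restarted algorithms is not determined here.
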